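# How Much Does the Initial State of FastPID Already Know? A Sharp Fano-type Inequality for Redundancy via Optimal Transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** FastPID computes a partial information decomposition in two phases: it makes the modalities conditionally independent given the label, and then refines this distribution numerically. We ask how large the true redundancy $R$ can be when the first phase reports $R_0$. For two modalities on arbitrary finite alphabets and a label with at most $K$ classes, we prove
$$d\big(e^{R}/K\,\big\|\,1/K\big)\le R_0\qquad\text{and}\qquad R\le\sqrt{2(K-1)R_0},$$
where $d$ is the binary relative entropy. For $0<R<\log K$, the first inequality is an equality exactly when the label is uniform and both modalities reveal a random block of one symmetric design. The constant in the second is optimal for every $K$. We also determine the largest $R$ compatible with $R_0\le\delta$ to within two nats, for all $K$ and $\delta$. For $m$ modalities, the analogous quantities satisfy $R\le 3m(K^{m-1}R_0)^{1/m}$. For fixed $m$ and large $K$, a construction from Behrend sets shows that both exponents are optimal. The main tool is a relative-entropy version of the rank–trace inequality, proved by rescaling a matrix with optimal transport potentials.

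## 1 Introduction

Partial information decomposition (PID) splits the information that two modalities carry about a label into redundancy, two unique parts, and synergy [2]. The version of Bertschinger et al. [3] is used to measure interactions in multi-modal learning [5]. Tang et al. [1] use it to control training: their scheduler pauses an encoder according to a uniqueness ratio, and starts fusion after synergy has peaked.

Their solver, FastPID, has two phases. Phase I forms the closed-form proxy
$$Q_0(x_1,x_2,y)=\frac{p(x_1,y)\,p(x_2,y)}{p(y)},$$
and Phase II refines it by gradient steps. Their ablation credits the solver's efficiency to $Q_0$ being near the optimum, but this evidence is empirical.

On the theoretical side, the redundancy $R_0$ read from $Q_0$ is known to satisfy $R_0\le R$, and $R_0=0$ if and only if $R=0$ [3, Lemmas 5 and 9]. **To our knowledge, no quantitative form of this criterion has been given.** This leads to our question: *how much redundancy can be hidden behind a given Phase I reading?* All four atoms have the same absolute initialization error $R-R_0$, so the answer also controls uniqueness and synergy.

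The difficulty is a mismatch between rank and entropy. The density of $Q_0(x_1,x_2)$ relative to its marginals is a matrix of rank at most $K$. Rank controls sums of squares, whereas $R_0$ is a relative entropy, and a uniform comparison between the two deteriorates when some class is rare. We rescale the rows and columns by the dual potentials of a transport problem. This preserves rank and makes the comparison exact on an optimal coupling.

Our contributions, all for finite alphabets, are as follows.

- We prove a **Fano-type inequality** between $R$ and $R_0$ for two modalities. It depends on neither the class prior nor the feature alphabets. Its equality cases with $0<R<\log K$ are the symmetric designs (Theorem 3.6).
- We extend the analysis to **$m$ modalities**, with exponents that are optimal for fixed $m$ and large $K$ (Theorem 3.8).
- We give a **spectral certificate** for two modalities, computed from two $K\times K$ matrices (Theorem 4.1).
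- We determine the **worst case for two modalities** within two nats over the whole range, and with the exact leading constant as $R_0\to0$ (Theorem 5.1).

Complete proofs are in the supplementary material at the end.

## 2 Related Work and Background

### 2.1 The Conditionally Independent Proxy

Bertschinger et al. [3] used $Q_0$ to prove that redundancy is nonnegative and to characterize when it vanishes. The proxy has since entered several other decompositions. The redundancy of Lyu, Clark and Raviv [6] is exactly $R_0$, and Gomes and Figueiredo [7] build a union information from $Q_0$. Van Santen, Rosseel and Marinazzo [8] order a number of redundancy measures, and place the dependency-constraint redundancy between $R_0$ and $R$.

These comparisons bound $R$ from below. The standard upper bound $\min_r I(Y;X_r)$ can be large even when $R_0=0$. We give an upper bound that vanishes with $R_0$ at the optimal rate.

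### 2.2 Information Combining and Rank Inequalities

For identical channels, our question asks how much a second independent observation can add to the first. Land et al. [10] solved this for binary-input symmetric channels with uniform input, and their bound remains the best one in that class. Erez, Ordentlich and Shamai [11] bound the combined information from below, which is the opposite direction. Gorle and Weissman [12] show that weighted 2-designs minimize the dependence between two outputs of the coupon-collector channel, among its capacity-achieving priors. They also use a weighted Fisher inequality. Their channel is fixed, whereas we range over all priors and all pairs of channels.

Our proof starts from the rank–trace inequality behind the Welch bound [13]. Changing the density to reduce a non-quadratic problem to a quadratic one is an idea of Lewis [14]. The new step is to obtain the density from a transport problem with a cost adapted to relative entropy. Our examples use universal hashing [17] and Behrend's construction [16].

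### 2.3 Background: Partial Information Decomposition

Logarithms are natural. The label $Y$ takes at most $K$ values, where $K\ge2$, and has prior $\pi$. The modalities $X=(X_1,\dots,X_m)$ have finite alphabets and marginals $p_r$. Values of probability zero are discarded. Put $I_r=I(Y;X_r)$.

Let $\Delta_p$ be the set of joint laws that agree with $p$ on each pair $(X_r,Y)$, and let $Q_0(x,y)=\pi(y)\prod_r p(x_r\mid y)$. Define
$$R=\sum_r I_r-\min_{Q\in\Delta_p}I_Q(Y;X),\qquad R_0=\sum_r I_r-I_{Q_0}(Y;X).$$
The minimum is the union information [3], [4]. Thus $R-R_0$ is the Phase I error in union information, and hence in synergy.

For $m=2$, $R$ is the redundancy, $R_0=I_{Q_0}(X_1;X_2)$, and
$$U_r=I_r-R,\qquad S=R+I_p(Y;X_1,X_2)-I_1-I_2 .$$
We use two elementary facts in this case. First, $R\le\min(I_1,I_2)$ gives
$$2R\le I_1+I_2\le R_0+\log K. \tag{1}$$
Second (cf. [3, Corollary 8]),
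$$R=I_1\quad\text{if the posteriors }p(\cdot\mid X_1)\text{ and }p(\cdot\mid X_2)\text{ have the same law.} \tag{2}$$
To see this, draw the posterior first and then draw $Y,X_1,X_2$ independently given it. The resulting law lies in $\Delta_p$ and has $I_Q(Y;X)=I_1$.

**Table 1. Notation.**

| Symbol | Definition |
|---|---|
| $a_r(x_r,y)$ | $p(y\mid x_r)/\pi(y)$ |
| $Z(x)$ | $\sum_y\pi(y)\prod_r a_r(x_r,y)=Q_0(x)/\prod_r p_r(x_r)$ |
| coupling $\gamma$ | a law of $X$ with marginals $p_1,\dots,p_m$ |
| $\mathbb E_\otimes$ | expectation under $p_1\otimes\dots\otimes p_m$ |
| $\Phi(z)$ | $z\log z-z+1$, with $\Phi(0)=1$ |
| $d(s\Vert t)$ | $s\log\frac st+(1-s)\log\frac{1-s}{1-t}$ |

## 3 Theoretical Framework for the Initialization Error

We first bound $R$ by a transport problem for $Z$ (Section 3.1). We then control that problem through the rank of $Z$ (Section 3.2). This yields the main inequality (Section 3.3) and its extension to more modalities (Section 3.4).

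### 3.1 From Redundancy to Transport

The first step is a form of the usual variational bound for mutual information, which also underlies the solver of [9].

**Lemma 3.1 (Transport Bound).** *For every $Q\in\Delta_p$,*
$$\sum_r I_r-I_Q(Y;X)=\mathbb E_Q\log Z(X)-\mathbb E_Q\,D\big(Q(\cdot\mid X)\,\big\|\,Q_0(\cdot\mid X)\big). \tag{3}$$
*In particular, $R_0=\mathbb E_\otimes\Phi(Z)$, and $R\le\mathbb E_\gamma\log Z$ when $\gamma$ is the $X$-marginal of an optimal $Q$.*

A large redundancy therefore requires a coupling on which $Z$ is large. A small $R_0$ says that $Z$ is close to $1$ on average under the product law. Low rank limits how far both can happen together.

### 3.2 An Entropic Rank–Trace Inequality

Taylor's formula gives $\Phi(z)=\kappa(z)(z-1)^2$, where
$$\kappa(z)=\int_0^1\frac{1-t}{1-t+tz}\,dt.$$
Our transport cost is $c(z)=-\log\kappa(z)$. It is a continuous increasing bijection of $[0,\infty)$, and it measures how far $\Phi$ falls below a square. Define
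$$C(u)=c(e^u),\qquad h(c(z))=\sqrt{\Phi(\max\{z,1\})}.$$

**Lemma 3.2 (Two Convexities).** *The function $C$ is strictly increasing and strictly convex on $\mathbb R$, with $C'(0)=1/3$. The function $h$ is convex and nondecreasing on $[0,\infty)$, and strictly increasing on $[c(1),\infty)$.*

**Lemma 3.3 (Rescaling by Potentials).** *Let $W(x)\ge0$, and let $\gamma^\star$ be any coupling that maximizes $\mathbb E_\gamma c(W)$. There are functions $\alpha_r$ such that $c(W(x))\le\sum_r\alpha_r(x_r)$, with equality on the support of $\gamma^\star$. Consequently,*
$$F(x)=(W(x)-1)\prod_r e^{-\alpha_r(x_r)/2}$$
*satisfies $F^2\le\Phi(W)$ everywhere, with equality on that support.*

For two modalities, $F$ and $W-1$ have the same rank, so the classical rank–trace inequality applies to $F$. The two convexities then transfer the conclusion from $\gamma^\star$ to every coupling.

**Lemma 3.4 (Entropic Rank–Trace Inequality).** *Let $m=2$, and let $W\ge0$ be a matrix with $\operatorname{rank}(W-1)\le n$, where $1$ is subtracted entrywise. If some coupling satisfies $\mathbb E_\gamma\log W\ge u\ge0$, then*
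$$\Phi(e^u)\le n\,\mathbb E_\otimes\Phi(W).$$

The matrix need not be square or symmetric, and no upper bound on its entries is assumed.

### 3.3 The Redundancy Bound and Its Extremal Systems

A symmetric $(K,k,\lambda)$-design consists of $K$ blocks of size $k$ on $K$ points. Each point lies in $k$ blocks, and any two blocks share $\lambda<k$ points [18].

**Definition 3.5 (Design Pair).** Two modalities form a *design pair* if $Y$ is uniform on the points of a symmetric design and, for each modality and each block, the posterior is uniform on that block with probability $1/K$.

Up to splitting symbols, each modality then reports a random block containing the label.

**Theorem 3.6 (Fano-type Inequality for Redundancy).** *For two modalities and at most $K$ classes,*
$$\boxed{\,d\big(e^R/K\,\big\|\,1/K\big)\le R_0\le R\,} \tag{4}$$
*and*
$$R\le\sqrt{2(K-1)R_0}. \tag{5}$$
*If $0<R<\log K$, the first inequality in (4) is an equality if and only if the modalities form a design pair on $K$ points. The block size is then $k=Ke^{-R}$.*

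**Remark 3.7.** The left side of (4) is the information that Fano's inequality requires in order to guess a uniform $K$-ary symbol with success probability $e^R/K$. Here, however, the modalities may have arbitrarily many symbols, and the prior is arbitrary. Equality occurs for every $K\ge3$, because the complements of single points form a symmetric design.

### 3.4 More Than Two Modalities

With $m$ modalities, the dependence under $Q_0$ may be visible only when all of them are observed together. This changes both exponents.

**Theorem 3.8 (Multi-modal Bound).** *For $m\ge2$ modalities and at most $K$ classes,*
$$R\le3m\,\big(K^{m-1}R_0\big)^{1/m}.$$
*Conversely, for each $m\ge2$ there are constants $C_m,K_m$ with the following property. For all $K\ge K_m$ and $0<\delta\le K^{1-m}$, some system with $K$ equiprobable classes satisfies*
$$R_0\le\delta,\qquad R\ge e^{-C_m\sqrt{\log K}}\,\big(K^{m-1}\delta\big)^{1/m}.$$

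## 4 Methods: Certifying the Initialization

In this section and the next, $m=2$. Theorem 3.6 uses only the number $R_0$. The transport bound also gives a certificate adapted to the instance. Define the $K\times K$ matrices
$$G_r(y,y')=\sqrt{\pi(y)\pi(y')}\,\sum_{x}p_r(x)\,a_r(x,y)\,a_r(x,y').$$
Let $\rho_i$ be the square roots of the nonzero eigenvalues of $G_1G_2$. These are the principal correlations of $Q_0(x_1,x_2)$ [15], including the trivial one, which equals $1$.

**Theorem 4.1 (Spectral Certificate).** *For two modalities, $R\le\log\sum_i\rho_i$. Equality holds whenever the two posteriors have the same law and every posterior is the prior conditioned on a set of one fixed probability.*

The certificate is therefore exact on design pairs, where $R_0$ is as small as (4) permits. It needs no table indexed by $(x_1,x_2)$.

These bounds can settle a decision of the controller in [1] without refinement. For a threshold $\tau>1$ and a stabilizer $\epsilon>0$, its test $U_1/(U_2+\epsilon)>\tau$ is equivalent to
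$$R>\frac{\tau(I_2+\epsilon)-I_1}{\tau-1}.$$
If $R_0$ exceeds the right side, the exact decomposition passes the test. If any of our upper bounds is at most the right side, it does not.

## 5 Analysis

### 5.1 The Worst Case over the Whole Range

Designs exist only for special parameters. To cover the other cases, let $\Gamma_K(\delta)$ be the supremum of $R$ over all systems with at most $K$ classes and $R_0\le\delta$. Since $R_0\le\log K$, it suffices to take $0\le\delta\le\log K$. Let $f_K(\delta)\in[0,\log K]$ solve $d(e^{f}/K\|1/K)=\delta$, and put
$$\overline R_K(\delta)=\min\Big\{f_K(\delta),\ \tfrac12(\log K+\delta)\Big\}.$$

**Theorem 5.1 (Worst-case Redundancy).** *For two modalities, every $K\ge2$ and every $0\le\delta\le\log K$,*
$$\overline R_K(\delta)-2\le\Gamma_K(\delta)\le\overline R_K(\delta).$$
*For each fixed $K\ge2$, $\Gamma_K(\delta)\sim\sqrt{2(K-1)\delta}$ as $\delta\downarrow0$.*

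In particular, as $K$ grows, a reading $R_0=o(1/K)$ forces $R\to0$. A reading of order $1/K$ does not.

### 5.2 Exact Values on Extremal Systems

The first two rows of Table 2 use the class counts of CREMA-D and UCF-101, two benchmarks in [1]. They are constructed systems, not measurements on those datasets. In each row, $R_0=d(1/k\|1/K)$ is the smallest reading possible at that redundancy. The third row comes from the proof of Theorem 5.1.

**Table 2. True redundancy and Phase I reading, in bits.**

| System | $K$ | $R$ | $R_0$ |
|---|---|---|---|
| $(6,5,4)$-design | $6$ | $0.263$ | $0.0055$ |
| $(101,25,6)$-design of quartic residues [18] | $101$ | $2.014$ | $0.0378$ |
| Random hash of the label | $4^s$ | $s$ | $s2^{-s}$ |

If the modalities really are conditionally independent, then $p=Q_0$ and $S=R-R_0$. The proxy is described as non-synergistic in [1], but the last row shows that it can carry $\frac12\log K-o(1)$ nats of synergy. By (1), it never carries more than $\frac12\log K$.

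### 5.3 Consequences beyond FastPID

**Information combining.** Let $X,X'$ be conditionally i.i.d. given a label with at most $K$ values, and put $I=I(Y;X)$. By (2) and (4),
$$I(Y;X,X')\le2I-d\big(e^I/K\,\big\|\,1/K\big)$$
for every prior and every channel with finite output alphabet.

**Other decompositions.** Any redundancy $R'$ with $R_0\le R'\le R$ satisfies $R\le\overline R_K(R')$. This covers the measure of [6] and, by [8, Proposition 4], the dependency-constraint measure.

**Fisher's inequality.** Take $N$ blocks of size $k<K$ that cover $K$ points equally often and meet pairwise in $\lambda<k$ points. With $L=K/k$, the random-block channel has $R=\log L$ and $R_0=d(L/N\|1/N)$. The function $t\mapsto d(Lt\|t)$ is convex, vanishes at $0$ and is positive afterwards, so it is strictly increasing. Hence (4) gives $N\le K$. Theorem 3.6 thus extends Fisher's inequality [18] from designs to arbitrary pairs of channels.

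## 6 Discussion and Conclusion

The initial state of FastPID constrains the whole decomposition through a bound that depends only on the number of classes. For two modalities, the bound is attained by symmetric designs and has the optimal square-root constant near zero.

Our results concern exact information quantities of a given distribution. They do not address sampling error or the convergence of Phase II. We have not determined $\Gamma_K$ exactly between design parameters. For $m\ge3$, we do not know whether the factor $e^{-C_m\sqrt{\log K}}$ in Theorem 3.8 can be replaced by a constant.

## Supplementary Material

### A Proofs of the Lemmas

**Proof of Lemma 3.1.** For $Q\in\Delta_p$,
$$\sum_rI_r=\mathbb E_Q\log\prod_ra_r(X_r,Y),\qquad I_Q(Y;X)=\mathbb E_Q\log\frac{Q(Y\mid X)}{\pi(Y)}.$$
On the support of $Q$, we have $Z>0$ and $\pi(y)\prod_ra_r(x_r,y)=Z(x)Q_0(y\mid x)$. Subtracting gives (3). Taking $Q=Q_0$ gives $R_0=\mathbb E_\otimes Z\log Z$, which equals $\mathbb E_\otimes\Phi(Z)$ because $\mathbb E_\otimes Z=1$. The bound on $R$ follows from $D\ge0$. ∎

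**Proof of Lemma 3.2.** The integral formula shows that $\kappa$ is smooth and strictly decreasing on $(0,\infty)$, with $\kappa(1)=1/2$ and $\kappa'(1)=-1/6$. So $C$ is smooth and strictly increasing, and $C'(0)=1/3$. Put
$$\begin{aligned}
A(u)&=u-1+e^{-u}=\int_0^u(1-e^{-t})\,dt,\\
V(u)&=1-(1+u)e^{-u}=\int_0^ute^{-t}\,dt,\\
H(u)&=\cosh u-1=\int_0^u\sinh t\,dt.
\end{aligned}$$
Then $\Phi(e^u)=e^uA$ and $(e^u-1)^2=2e^uH$. For $u\ne0$, it follows that $C=\log(2H/A)$ and
$$C'=\frac{u\coth(u/2)-2}{A},\qquad C''=\frac V{A^2}-\frac1H.$$
The three integrands have the sign of $t$, and for $t\neq0$,
$$te^{-t}\sinh t=(1-e^{-t})^2\cdot\tfrac t2\coth\tfrac t2>(1-e^{-t})^2.$$
Cauchy–Schwarz gives $VH>A^2$ for $u\ne0$. Hence $C$ is strictly convex.

Next put
$$\psi(u)=\Phi(e^u)=\sum_{k\ge2}\frac{(k-1)u^k}{k!}. \tag{6}$$
For $u>0$, we have $(\sqrt\psi)'=u\sqrt\psi/(2A)$. The partial fraction expansion of $\coth$ then gives
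$$h'(C(u))=\frac{u\sqrt{\psi(u)}}{2\,(u\coth(u/2)-2)}=\frac{\sqrt{\psi(u)}}{2u}\left(\sum_{k\ge1}\frac4{u^2+4\pi^2k^2}\right)^{-1}.$$
Both factors are positive and increasing, the first by (6). So $h$ is convex and strictly increasing on $[c(1),\infty)$. It is continuous and vanishes on $[0,c(1)]$, so it is convex throughout. ∎

**Proof of Lemma 3.3.** Maximizing $\mathbb E_\gamma c(W)$ is a finite linear program. Its dual minimizes $\sum_r\mathbb E_{p_r}\alpha_r$ subject to $\sum_r\alpha_r(x_r)\ge c(W(x))$. Take an optimal dual solution. Complementary slackness gives equality on the support of $\gamma^\star$. The statement about $F$ follows from $\Phi(W)=e^{-c(W)}(W-1)^2$. ∎

**Proof of Lemma 3.4.** Let $M$ be a real square matrix of rank at most $n$, and let $P$ be the orthogonal projection onto its range. Then
$$\operatorname{tr}M=\langle P,M\rangle\le\sqrt n\,\|M\|_{\mathrm F}. \tag{7}$$
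If $\operatorname{tr}M>0$, equality forces $\operatorname{rank}P=n$ and $M=\mu P$ with $\mu>0$.

Take $\gamma^\star$ and $F$ from Lemma 3.3, and let $\Omega$ be the support of $\gamma^\star$. For $\omega=(i,j)$ and $\omega'=(i',j')$ in $\Omega$, define
$$M_{\omega\omega'}=\sigma_\omega\sqrt{\gamma^\star_\omega\gamma^\star_{\omega'}}\;F(i,j'),$$
where $\sigma_\omega\in\{\pm1\}$ satisfies $\sigma_\omega F(i,j)=|F(i,j)|$. This matrix is obtained from $W-1$ by repeating and rescaling rows and columns, so its rank is at most $n$. Moreover,
$$\operatorname{tr}M=\mathbb E_{\gamma^\star}\sqrt{\Phi(W)},\qquad\|M\|_{\mathrm F}^2=\mathbb E_\otimes F^2\le\mathbb E_\otimes\Phi(W).$$
Therefore
$$\begin{aligned}
\sqrt{n\,\mathbb E_\otimes\Phi(W)}&\ge\sqrt n\,\|M\|_{\mathrm F}\ge\operatorname{tr}M\ge h\big(\mathbb E_{\gamma^\star}c(W)\big)\\
&\ge h\big(\mathbb E_\gamma c(W)\big)\ge h\big(C(\mathbb E_\gamma\log W)\big)\ge\sqrt{\Phi(e^u)}.
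\end{aligned} \tag{8}$$
The third inequality uses $\sqrt\Phi\ge h\circ c$ and Jensen's inequality for $h$. The fourth uses the optimality of $\gamma^\star$. The fifth is Jensen's inequality for $C$, and the last is monotonicity. ∎

### B Proof of Theorem 3.6

Write $a_i=a_1(i,\cdot)$ and $b_j=a_2(j,\cdot)$. With the inner product of $L^2(\pi)$, we have $Z_{ij}=\langle a_i,b_j\rangle$ and $\langle a_i,1\rangle=\langle b_j,1\rangle=1$. Let $Q^*$ be an optimal law, and let $\gamma$ be its $X$-marginal. By Lemma 3.1, $\mathbb E_\gamma\log Z\ge R$. Also $0\le R_0\le R\le\log K$.

**The inequalities.** The matrix $Z_{ij}-1=\langle a_i-1,b_j-1\rangle$ has rank at most $K-1$. Lemma 3.4 and (6) give
$$(K-1)R_0\ge\Phi(e^R)\ge R^2/2,$$
which is (5).

For (4), take $1\le L\le e^R$ with $L<K$, and put
$$z_0=\frac{K-L}{K-1}\in(0,1],\qquad W=Z/z_0.$$
The matrix $W_{ij}-1=\langle a_i/z_0-1,b_j\rangle$ has rank at most $K$. Also $\mathbb E_\gamma\log W\ge\log(L/z_0)\ge0$. Lemma 3.4 gives $\mathbb E_\otimes\Phi(W)\ge\Phi(L/z_0)/K$. After multiplication by $z_0$, this reads
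$$R_0-\log z_0-(1-z_0)\ge\frac LK\log\frac L{z_0}-\frac{L-z_0}K.$$
Since $1-z_0=(L-z_0)/K$, it is equivalent to
$$R_0\ge\frac LK\log L+\Big(1-\frac LK\Big)\log z_0=d(L/K\,\|\,1/K).$$
Take $L=e^R$, or let $L\uparrow K$ if $R=\log K$.

**Design pairs give equality.** By (2), $R=\log L$ with $L=K/k$. The kernel $Z$ equals $L$ when the two blocks coincide, which has probability $1/K$ under the product law. Otherwise $Z$ is constant, and $\mathbb E_\otimes Z=1$ makes that constant $z_0$. Hence $R_0=d(L/K\|1/K)$.

**Equality forces a design pair.** Suppose equality holds with $L=e^R\in(1,K)$, and put $w=L/z_0>1$. Every step of (8), with $n=K$ and $u=\log w$, is then an equality.

*Step 1: the kernel takes two values.* By the strictness statements in Lemma 3.2, $\gamma$ maximizes $\mathbb E\,c(W)$, and $W=w$ on its support. We may therefore run the proof of Lemma 3.4 with $\gamma^\star=\gamma$, and all signs $\sigma_\omega$ equal $1$.

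Equality in the first step of (8) gives $F^2=\Phi(W)$ at every pair. Thus $F=\operatorname{sgn}(W-1)\sqrt{\Phi(W)}$, which is a strictly increasing function of $W$. It also gives $c(W_{ij})=\alpha_1(i)+\alpha_2(j)$ whenever $W_{ij}\ne1$.

By the equality case of (7), $M$ is symmetric. So $W_{ij'}=W_{i'j}$ for all $(i,j),(i',j')\in\Omega$. If this common value is not $1$, then
$$2c(W_{ij'})=\alpha_1(i)+\alpha_2(j')+\alpha_1(i')+\alpha_2(j)=2c(w).$$
Every symbol occurs in some element of $\Omega$. Hence $Z$ takes only the values $z_0$ and $L$.

*Step 2: the symbols fall into $K$ groups.* Write $\omega\sim\omega'$ when $Z_{ij'}=L$. Then
$$M_{\omega\omega'}=\sqrt{\Phi(w)}\,\sqrt{\gamma_\omega\gamma_{\omega'}}\;\mathbf 1\{\omega\sim\omega'\}.$$
Since $M$ is positive semidefinite, $\mathbf 1\{\omega\sim\omega'\}$ is a Gram matrix of unit vectors. So $\sim$ is an equivalence relation. The nonzero eigenvalues of $M$ are proportional to the masses of its equivalence classes. As $M$ is a multiple of a projection of rank $K$, there are $K$ equivalence classes, each of mass $1/K$.

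Elements of $\Omega$ that share a coordinate are equivalent. Each alphabet therefore splits into $K$ groups of mass $1/K$, with $Z=L$ on corresponding groups and $Z=z_0$ elsewhere.

Since $L>z_0>0$, the matrix $Z$ has rank $K$. So there are exactly $K$ labels, and each of the families $(a_i)$ and $(b_j)$ spans $\mathbb R^K$. Equal rows of $Z$ then have equal $a_i$, and equal columns have equal $b_j$. Denote the vectors of group $t$ by $a^{(t)}$ and $b^{(t)}$.

*Step 3: the posteriors come from blocks.* We have $\mathbb E_\gamma\log Z=R$, so the divergence in (3) vanishes for $Q^*$. On the part of $\Omega$ in group $t$, this means
$$Q^*(y\mid i,j)=\pi(y)\,a^{(t)}(y)\,b^{(t)}(y)/L.$$
Averaging over $j$, or over $i$, gives $a^{(t)}=a^{(t)}b^{(t)}/L=b^{(t)}$. Hence $a^{(t)}=b^{(t)}=L\mathbf 1_{B_t}$ for some set $B_t$ of labels. Posteriors average to the prior, so $K^{-1}\sum_ta^{(t)}=1$. Every label therefore lies in exactly $k=K/L$ blocks.

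*Step 4: the prior is uniform.* Let $N_{ty}=\mathbf 1\{y\in B_t\}$, and let $J$ be the all-ones matrix. Then
$$G:=N\operatorname{diag}(\pi)N^{\mathsf T}=L^{-2}\big((L-z_0)\,\mathrm{Id}+z_0J\big).$$
This matrix is invertible, with $G^{-1}=\beta_1\mathrm{Id}+\beta_2J$ for some scalars $\beta_1,\beta_2$. Thus $\operatorname{diag}(\pi)^{-1}=N^{\mathsf T}G^{-1}N$ has constant diagonal $\beta_1k+\beta_2k^2$, and $\pi$ is uniform. The entries of $G$ now give $|B_t|=k$, and $|B_s\cap B_t|=k(k-1)/(K-1)$ for $s\ne t$. This is a design pair. ∎

### C Proof of Theorem 3.8

**Upper bound.** Apply Lemma 3.3 with $W=Z$. Let $\mathcal V_r\subset L^2(p_r)$ be spanned by the functions $e^{-\alpha_r/2}a_r(\cdot,y)$. It has dimension at most $K$. It contains $e^{-\alpha_r/2}$, because $\sum_y\pi(y)a_r(\cdot,y)=1$. Hence $F\in\mathcal V_1\otimes\dots\otimes\mathcal V_m$.

For $r\ge2$, let $\ell_r$ be the sum of squares of an orthonormal basis of $\mathcal V_r$, so that $\mathbb E\,\ell_r\le K$. Let $\ell_1(x_1)$ be the mean of $F(x_1,\cdot)^2$ under $p_2\otimes\dots\otimes p_m$, so that $\mathbb E\,\ell_1\le R_0$.

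Expand $F(x_1,\cdot)$ in the product basis. Cauchy–Schwarz gives $F(x)^2\le\prod_r\ell_r(x_r)$. By Hölder's inequality,
$$\mathbb E_{\gamma^\star}\Phi(Z)^{1/m}=\mathbb E_{\gamma^\star}|F|^{2/m}\le(K^{m-1}R_0)^{1/m}. \tag{9}$$

For $z\ge1$, the integral formula gives $\kappa(z)\ge\kappa(1)/z$. Together with (6), this yields
$$c(z)-c(1)\le\log z\le(m!\,\Phi(z))^{1/m}\le m\,\Phi(z)^{1/m}.$$
The inequality between the two ends is trivial for $z<1$.

Let $\gamma$ be the coupling of Lemma 3.1. Convexity gives $C(u)-C(0)\ge u/3$, and so
$$R/3\le\mathbb E_\gamma[c(Z)-c(1)]\le\mathbb E_{\gamma^\star}[c(Z)-c(1)]\le m\,\mathbb E_{\gamma^\star}\Phi(Z)^{1/m}.$$
Now apply (9).

**Lower bound.** Fix $m$, take $K$ large, and put $n=\lfloor K/(2m3^m)\rfloor$ and $\Lambda=2mn$.

*Step 1: Behrend's set* [16]. Put $D=\lceil\sqrt{\log n}\rceil$ and $v=\lfloor n^{1/D}/m\rfloor$. Consider the integers with $D$ digits in base $mv$, all digits lying in $\{0,\dots,v-1\}$. Let $T$ consist of those whose sum of squared digits takes its most frequent value. Then $T\subset\{0,\dots,n-1\}$, and
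$$N:=|T|\ge\frac{v^D}{Dv^2}\ge Ke^{-O_m(\sqrt{\log K})}.$$
An equation $t_1+\dots+t_{m-1}=(m-1)t_m$ in $T$ involves no carries. The digit vectors lie on one sphere, so strict convexity forces $t_1=\dots=t_m$.

*Step 2: frequencies.* For $t\in T$, put $s_r(t)=3^r\Lambda+t$ for $r<m$, and $s_m(t)=-\sum_{r<m}s_r(t)$. For $\varepsilon\in\{0,\pm1\}^m$,
$$\sum_r\varepsilon_rs_r(t_r)=\Lambda\sum_{r<m}(\varepsilon_r-\varepsilon_m)3^r+\sum_{r<m}(\varepsilon_rt_r-\varepsilon_mt_m).$$
The last sum has absolute value below $\Lambda$, and the total has absolute value below $3^m\Lambda\le K$. So the total vanishes modulo $K$ only if both sums vanish. Since $|\varepsilon_r-\varepsilon_m|\le2$, the first sum vanishes only when all $\varepsilon_r$ are equal. By Step 1, for $\varepsilon\ne0$,
$$\sum_r\varepsilon_rs_r(t_r)\equiv0\pmod K\iff\varepsilon=\pm(1,\dots,1)\ \text{ and }\ t_1=\dots=t_m. \tag{10}$$

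*Step 3: channels.* Let $Y$ be uniform on $\mathbb Z_K$, and put $\theta=(N^{m-1}\delta)^{1/m}\le1$. Modality $r$ is erased with probability $1-\theta$. Otherwise it outputs $(t,\phi)$, where $t$ is uniform on $T$ and $\phi\in\mathbb Z_K$ has law
$$p(\phi\mid t,y)=\frac1K\Big(1+\cos\frac{2\pi(\phi-s_r(t)y)}K\Big).$$
By (10), $s_r(t)\not\equiv0$, so $\phi$ is uniform given $t$. Thus $a_r$ is the expression in parentheses, and $a_r=1$ at an erasure.

Expand the cosines into exponentials and use (10). When no modality is erased and all $t_r$ agree, we obtain
$$Z=1+2^{1-m}\cos\frac{2\pi(\phi_1+\dots+\phi_m)}K.$$
In all other cases $Z=1$. Since $\kappa\le1$,
$$R_0\le\mathbb E_\otimes(Z-1)^2\le\theta^mN^{1-m}=\delta.$$

*Step 4: a better coupling.* Let $Q$ give all modalities the same erasure event and the same $t$, both independent of $Y$. Let the $\phi_r$ be independent given $(Y,t)$. Then $Q\in\Delta_p$, and $Q(y\mid x)=Q_0(y\mid x)$ on the support of $Q$. Given $t$ and no erasure, $(\phi_r)_r$ has density $Z$ relative to the uniform law. By (3), with $\phi$ uniform on $\mathbb Z_K$,
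$$R\ge\mathbb E_Q\log Z=\theta\,\mathbb E\,\Phi\Big(1+2^{1-m}\cos\frac{2\pi\phi}K\Big)\ge\frac{\kappa(2)\,4^{1-m}}2\,\theta.$$
The bound on $N$ completes the proof. ∎

### D Proof of Theorem 4.1

Put $A_r(x,y)=\sqrt{p_r(x)\pi(y)}\,a_r(x,y)$. Then $G_r=A_r^{\mathsf T}A_r$, and $A_1A_2^{\mathsf T}$ has entries $\sqrt{p_1(x_1)p_2(x_2)}\,Z(x_1,x_2)$. Its nonzero squared singular values are the nonzero eigenvalues of $G_1G_2$. Hence
$$Z(x_1,x_2)=\sum_i\rho_i\,u_i(x_1)\,v_i(x_2),$$
with unit vectors $u_i\in L^2(p_1)$ and $v_i\in L^2(p_2)$. Lemma 3.1, Jensen's inequality and Cauchy–Schwarz give
$$R\le\log\mathbb E_\gamma Z\le\log\sum_i\rho_i.$$
In the stated equality case, let the conditioning sets have probability $1/L$. Then $R=\log L$ by (2). Also $G_1=G_2$, so $\sum_i\rho_i=\operatorname{tr}G_1=L$. ∎

### E Proof of Theorem 5.1

The upper bounds follow from (1), (4) and (5). In each example below, both modalities use the same channel, so $R=I_1$ by (2).

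**A hashing family.** Let $n=\lfloor\log_2K\rfloor$, and take integers $q\ge s\ge1$ and $t\ge0$ with $q+s+t\le n$. Let $Y=(A,B,V)$ be uniform on $\mathbb F_{2^q}\times\mathbb F_2^s\times\mathbb F_2^t$. Fix a surjective $\mathbb F_2$-linear map $g:\mathbb F_{2^q}\to\mathbb F_2^s$. Each modality draws a uniform key $\xi\in\mathbb F_{2^q}$ and outputs
$$\big(\xi,\ B+g(\xi A),\ V\big).$$
For distinct keys, the two hash values are independent and uniform. Under $Q_0$, the keys coincide with probability $2^{-q}$. Therefore
$$R=(s+t)\log2,\qquad R_0=(t+s2^{-q})\log2.$$
The same formulas hold for $q=s=0$, with $X_r=Y=V$.

*Case $\delta\ge\frac12\log2$.* Take $t=\lfloor\delta/\log2-\frac12\rfloor$, which lies in $[0,n]$, and $q=s=\lfloor(n-t)/2\rfloor$. Since $s2^{-s}\le\frac12$, we have $R_0\le\delta$. Moreover,
$$R\ge\tfrac12(n+t-1)\log2\ge\tfrac12(\log K+\delta)-\tfrac74\log2\ge\overline R_K(\delta)-2.$$

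*Case $\delta<\frac12\log2$.* Write $b=\overline R_K(\delta)$. We may assume $b>2$. Take $t=0$, $s=\lfloor(b-1)/\log2\rfloor\ge1$ and $q=n-s$. Since $b/\log2<n/2+3/4$, we have $s<n/2$, so the parameters are admissible. Put $\ell=2^s$, so that $e\ell\le e^b$. Then
$$R_0=2^{-n}\ell\log\ell\le\frac{2\ell\log\ell}K\le\frac{\Phi(e\ell)}K\le\frac{\Phi(e^b)}K\le d(e^b/K\,\|\,1/K)\le\delta.$$
Here we used $\Phi(e\ell)=e\ell\log\ell+1$ and the identity
$$d(L/K\|1/K)=\tfrac1K\Phi(L)+\big(1-\tfrac1K\big)\Phi\big(\tfrac{K-L}{K-1}\big).$$
Finally, $R=s\log2\ge b-1-\log2>b-2$.

**The constant near zero.** Fix $K$ and let $\eta\downarrow0$. Give the labels $1,\dots,K-1$ probability $\eta$ each, and give label $0$ the remaining mass. The channel outputs $x\in\{1,\dots,K-1\}$ with probability $\frac\eta{1-\eta}\mathbf 1\{x\ne y\}$, and otherwise outputs a symbol $*$.

Each $x\ne*$ has probability $\eta$ and excludes label $x$. Hence
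$$R\ge(K-1)\,\eta\log\frac1{1-\eta}\ge(K-1)\eta^2.$$
Put $e_x=a_1(x,\cdot)-1$, so that $Z(x,x')-1=\langle e_x,e_{x'}\rangle$. For distinct $x,x'\ne*$,
$$\|e_x\|^2=\frac\eta{1-\eta},\qquad\langle e_x,e_{x'}\rangle=-\frac{\eta^2}{(1-\eta)^2},\qquad e_*=-\frac{\eta}{1-(K-1)\eta}\sum_{x\ne*}e_x.$$
It follows that $Z-1=O(\eta)$ uniformly and $\mathbb E_\otimes(Z-1)^2=(K-1)\eta^4+O(\eta^5)$. Since $\kappa(1)=1/2$, we get $R_0\sim(K-1)\eta^4/2$, and so
$$R\ge(1-o(1))\sqrt{2(K-1)R_0}.$$
The quantity $R_0$ is positive and continuous in $\eta$, and tends to $0$. It therefore takes every sufficiently small positive value, at parameters $\eta$ that tend to $0$ with that value. Together with (5), this proves the asymptotic formula. ∎
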